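\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Gmin}{\underline{G}}
\newcommand{\Gmax}{\overline{G}}
\newcommand{\xmin}{\underline{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sharper Upper Bounds on the Complexity of Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Markov Decision Process (MDP) with $n$ states, $m$ actions and horizon $H=\frac1{1-\gamma}$, we bound the number of iterations of Howard's Policy Iteration (PI) and of Simplex-PI, the simplex method with Dantzig's rule.
We prove that Howard's PI stops after $O(m\kappa\log(2\min\{H,n\kappa\}))$ iterations, where $\kappa\le H$ is the largest factor by which a change of policy can alter the discounted number of visits from a state to itself. This strengthens the $O(mH\log H)$ bound of Scherrer (2016), and we strengthen his $O(nmH\log H)$ bound for Simplex-PI in a similar way.
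On deterministic MDPs, we prove that Simplex-PI stops after $O(mn^3\log n)$ iterations for every $\gamma$. This gains a factor $\frac mn\log n$ on the best previous bound, $O(m^2n^2\log^2 n)$, due to Hansen, Kaplan and Zwick (2014).
Finally, we consider MDPs whose set of recurrent states does not depend on the policy. In terms of Scherrer's transience and recurrence parameters $\tau_t$ and $\tau_r$, our first result bounds Howard's PI by $\tilde O(m(n\tau_t+\tau_r))$, a factor $n$ below his bound. We show that the bound he states for Simplex-PI in this setting, which is linear in $m$, does not hold: the worst case for $\gamma$ close to $1$ is $\tilde\Theta(nm^2\tau_t\tau_r)$ when $\tau_t$ and $\tau_r$ range from a constant to order $n$.
\end{abstract}

\section{Introduction}

A {\bf Markov Decision Process (MDP)} has a {\bf state space} $X=\{1,\dots,n\}$ and an {\bf action space} of size $m$, partitioned into non-empty sets $A_1,\dots,A_n$. An action $a\in A_i$ is available in state $i$. It earns an expected {\bf reward} $r(a)$, and the next state is drawn from the row vector $p(a)$ of {\bf transition probabilities}. The MDP is {\bf deterministic} if each $p(a)$ is concentrated on one state. Rewards are discounted by a factor $\gamma\in(0,1)$, and we write $H=\frac1{1-\gamma}$.

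A {\bf policy} $\pi$ picks an action $\pi(i)\in A_i$ in every state. It determines a reward vector $r_\pi$ and a stochastic matrix $P_\pi$. Its {\bf Green matrix} and its {\bf value} are
\[
G_\pi=(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t,\qquad v_\pi=G_\pi r_\pi .
\]
Thus $G_\pi(j,i)$ is the expected discounted number of visits to $i$ from $j$. There is an {\bf optimal policy} $\pi_*$, whose value $v_*$ dominates every $v_\pi$ componentwise \cite{puterman}.

The {\bf advantage} of an action $a\in A_i$ with respect to $\pi$ is
\[
\alpha_\pi(a)=r(a)+\gamma p(a)v_\pi-v_\pi(i).
\]
We set $\bar\alpha_\pi(i)=\max_{a\in A_i}\alpha_\pi(a)\ge0$, and call $\delta_\pi=\max_i\bar\alpha_\pi(i)$ the {\bf maximal advantage}. Let $\one$ be the all-ones vector. The following facts are standard \cite{puterman,scherrer}.

\begin{lemma}\label{basic}
For all policies $\pi,\sigma$ and all states $i,j$,
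\[
v_\sigma(j)-v_\pi(j)=\sum_{i'}G_\sigma(j,i')\,\alpha_\pi(\sigma(i')),\qquad
0\le G_\sigma(j,i)\le G_\sigma(i,i),\qquad G_\sigma(i,i)\ge1,\qquad G_\sigma\one=H\one .
\]
In particular $\|v_*-v_\pi\|_\infty\le H\delta_\pi$, and $\pi$ is optimal if and only if $\delta_\pi=0$.
\end{lemma}

Policy Iteration (PI) builds policies $\pi_0,\pi_1,\dots$ until it meets an optimal one. {\bf Iteration $k$} is the step from $\pi_k$ to $\pi_{k+1}$, and a subscript $k$ always stands for $\pi_k$. We study two variants.
\begin{itemize}
\item {\bf Howard's PI} switches every state $i$ with $\bar\alpha_k(i)>0$ to an action of advantage $\bar\alpha_k(i)$.
\item {\bf Simplex-PI} switches a single state $i_k$, to an action of advantage $\delta_k$. It is the simplex method with Dantzig's rule on the linear program of the MDP \cite{ye}.
\end{itemize}
Ties are broken arbitrarily. By Lemma~\ref{basic}, both variants satisfy $v_{k+1}\ge v_k$.

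Sections~\ref{sec:fixed} to~\ref{sec:part} recall the known bounds on the number of iterations and state ours next to them. The proofs come afterwards.

\section{Bounds for a given discount factor $\gamma<1$}\label{sec:fixed}

Ye \cite{ye} proved that both variants stop after $O(nmH\log(nH))$ iterations. Hansen, Miltersen and Zwick \cite{hmz} saved a factor $n$ for Howard's PI, and extended that result to turn-based stochastic games. Scherrer then removed $n$ from the logarithms, as did Akian and Gaubert \cite{akian} for Howard's PI.

\begin{theorem}[{Scherrer \cite[Theorems 3 and 4]{scherrer}}]\label{old}
Howard's PI needs at most $(m-n)\lceil H\log H\rceil$ iterations, and Simplex-PI at most $n(m-n)(1+2H\log H)$.
\end{theorem}

To our knowledge these are still the best published general bounds for the two algorithms. Faster methods, such as the randomized one of \cite{gst}, modify the algorithm. For Howard's PI the dependence on $H$ cannot simply be dropped \cite{fearnley,hollanders}.

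The factor $H$ in Theorem~\ref{old} is the total discounted length of a trajectory. We show that it is enough to count the visits to one state at a time, and only to know how much this count \emph{varies} with the policy. Let $X'=\{i:|A_i|\ge2\}$, which we assume non-empty, and let $x_\pi(i)=\sum_jG_\pi(j,i)$.

\begin{definition}\label{ratios}
Let $\Gmin_i=\min_\pi G_\pi(i,i)$, $\Gmax_i=\max_\pi G_\pi(i,i)$ and $\xmin=\min_\pi\min_{j\in X'}x_\pi(j)$. The {\bf visit ratios} of a state $i\in X'$ are
\[
\kappa_i=\frac{\Gmax_i}{\Gmin_i}\in[1,H],\qquad\qquad \chi_i=\frac{\max_\pi x_\pi(i)}{\xmin}\in[1,nH].
\]
\end{definition}

These numbers do not depend on the rewards.

\begin{theorem}[Proof in Section~\ref{pf:howard}]\label{howard}
Let $\Lambda=\min\{H,\sum_{i\in X'}\kappa_i\}$. The number of iterations of Howard's PI is at most
\[
4\,\lceil\log_2(4\Lambda)\rceil\sum_{i\in X'}(|A_i|-1)\,\kappa_i .
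\]
\end{theorem}

\begin{theorem}[Proof in Section~\ref{pf:simplex}]\label{simplex}
Let $\Lambda'=\min\{H,\sum_{i\in X'}\chi_i\}$. The number of iterations of Simplex-PI is at most
\[
2\,\lceil\log_2(4\Lambda')\rceil\sum_{i\in X'}(|A_i|-1)\,\chi_i .
\]
\end{theorem}

The crude estimates $\kappa_i\le H$ and $\chi_i\le nH$ give back Theorem~\ref{old} up to a constant factor. We claim no gain on MDPs for which these estimates are sharp. They are sharp only in special circumstances: for $\kappa_i$ to be of order $H$, one policy started in $i$ must spend a constant fraction of the horizon in $i$, while another visits $i$ only $O(1)$ times. Here are two simple cases where there is a gain.

\begin{corollary}\label{cor}
Let $H\ge2$.
\begin{itemize}
\item If all transition probabilities are $O(1/n)$, then Howard's PI needs $O(m(1+\frac Hn)\log H)$ iterations and Simplex-PI needs $O(mH\log H)$.
\item If no state can be revisited in fewer than $\ell$ steps, then Howard's PI needs $O(m(1+\frac H\ell)\log H)$ iterations and Simplex-PI needs $O(nm(1+\frac H\ell)\log H)$.
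\end{itemize}
\end{corollary}

Indeed, if the entries of $P_\pi$ are at most $p$, so are those of $P_\pi^t$ for $t\ge1$. Hence $\kappa_i\le1+pH$ and $\chi_i\le1+npH$. In the second case, $G_\pi(i,i)\le\frac1{1-\gamma^\ell}\le1+\frac H\ell$ and $x_\pi(i)\le nG_\pi(i,i)$.

Corollary~\ref{cor} uses only the numerators in Definition~\ref{ratios}. The denominators matter in Section~\ref{sec:part}, where they cancel $H$ altogether.

Some earlier results are close in spirit. In \cite{akian,feinberg}, $H$ is replaced for undiscounted problems by a bound on the time to reach a fixed state, or on the lifetime of the process. Like $H$, these quantities count the visits to all states together. The bound of Kitahara and Mizuno \cite{km} for general linear programs gives $O(nm\chi\log(n\chi))$ for Simplex-PI, where $\chi$ is the ratio of the largest to the smallest $x_\pi(i)$. Theorem~\ref{simplex} is a factor $n$ smaller. Hansen, Kaplan and Zwick \cite{hkz} obtained such a saving for shortest paths, and the idea of charging a slow stretch of the run to many actions at once goes back to them.

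\section{A bound for Simplex-PI on deterministic MDPs that is independent of $\gamma$}\label{sec:det}

On deterministic MDPs, Howard's PI may need exponentially many iterations, as Zhong and Ye \cite{zhong} recently showed. In contrast, Post and Ye \cite{postye} proved that Simplex-PI needs only $O(m^2n^3\log^2n)$ iterations, whatever $\gamma$ is. The best bound known so far (see the recent account in \cite{qiao}) is the following.

\begin{theorem}[Hansen, Kaplan and Zwick \cite{hkz}]\label{hkzthm}
On a deterministic MDP, Simplex-PI needs $O(m^2n^2\log^2n)$ iterations.
\end{theorem}

Say that iteration $k$ {\bf creates a cycle} if $i_k$ lies on a cycle of $\pi_{k+1}$. Both analyses multiply a bound on the number of created cycles by a bound on the wait between two creations. Each factor contains $m$.

Our starting point is that the algorithm does not begin a wait from an arbitrary policy. It resumes from a policy in which, one switch earlier, no advantage exceeded $\delta_k$. Up to errors governed by $\delta_k$, the new values then spread as in Dijkstra's algorithm.\footnote{For shortest paths with non-negative lengths and an artificial initial tree, it is classical that Dantzig's rule reproduces Dijkstra's algorithm \cite{dial}. Lemma~\ref{recover} can be read as a robust and discounted form of this fact.}

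\begin{lemma}\label{recover}
Let the MDP be deterministic. Suppose that iterations $k+1,\dots,l-1$ of Simplex-PI create no cycle (iteration $k$ may create one). After discarding at most $n-1$ of these iterations, the maximal advantages $\delta_j$ of the others sum to at most $2n^2\delta_k$.
\end{lemma}

To exploit this, we cut a run of Simplex-PI into {\bf phases}. The first phase starts at iteration $0$. A phase that starts at iteration $k$ has {\bf level} $\theta=\delta_k$, and lasts as long as the maximal advantage exceeds $\theta/2$. Each level is therefore at most half the previous one.

\begin{lemma}\label{length}
On a deterministic MDP, a phase has at most $12n^3$ iterations.
\end{lemma}

\begin{lemma}\label{number}
On a deterministic MDP, there are at most $9m\lceil10+9\log_2n\rceil$ phases.
\end{lemma}

The product of these two estimates is linear in $m$.

\begin{theorem}[Proof in Section~\ref{pf:det}]\label{det}
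On a deterministic MDP, for every $\gamma$, the number of iterations of Simplex-PI is at most
\[
108\,mn^3\lceil10+9\log_2n\rceil~=~O(mn^3\log n).
\]
\end{theorem}

Since $m\ge n$, this improves on Theorem~\ref{hkzthm} at every density, by a factor $\frac mn\log n$. For $m=\Theta(n^2)$ the bound drops from $O(n^6\log^2n)$ to $O(n^5\log n)$.

\section{Similar results for stochastic MDPs?}\label{sec:part}

Scherrer extended the analysis of Post and Ye to stochastic MDPs by means of two parameters.

\begin{definition}[\cite{scherrer}]
Start the chain $P_\pi$ from the uniform distribution, and let $\mu^\pi(i)$ be the expected long-run frequency of state $i$. Then $\tau_t$ is the largest expected total number of visits to a state $i$, over all $\pi$ and all $i$ transient for $\pi$. Likewise, $\tau_r$ is the largest value of $1/\mu^\pi(i)$, over all $\pi$ and all $i$ recurrent for $\pi$.
\end{definition}

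Below, $\tilde O$ and $\tilde\Theta$ hide factors that are polylogarithmic in $n$, $\tau_t$ and $\tau_r$. In bounds that involve the product $\tau_t\tau_r$, we assume that some policy has a transient state, so that $n\tau_t\ge1$.

\begin{theorem}[{Scherrer \cite[Theorem 6]{scherrer}}]\label{oldgen}
Simplex-PI needs $\tilde O(n^3m^2\tau_t\tau_r)$ iterations.
\end{theorem}

Deterministic MDPs have $\tau_t\le1$ and $\tau_r\le n$, so by \cite{zhong} no such bound holds for Howard's PI. Scherrer treats Howard's PI under a further hypothesis.

\begin{assumption}\label{ass}
All policies have the same set $\R$ of recurrent states, and hence the same set $\T$ of transient states.
\end{assumption}

Under Assumption~\ref{ass}, Theorem~7 of \cite{scherrer} states for both algorithms the bound
\begin{equation}\label{claimed}
(m-n)\left(\lceil n\tau_r\log(n^2\tau_r)\rceil+\lceil n^2\tau_t\log(n^2\tau_t)\rceil\right).
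\end{equation}
For Howard's PI, Theorem~\ref{howard} lowers this by a factor $n$.

\begin{theorem}[Proof in Section~\ref{pf:part}]\label{howardpart}
Under Assumption~\ref{ass}, with $\tau=\max\{n\tau_t,\tau_r\}$, the number of iterations of Howard's PI is at most
\[
4(m-n)\,\tau\,\lceil\log_2(4n\tau)\rceil~=~\tilde O\big(m(n\tau_t+\tau_r)\big).
\]
\end{theorem}

For Simplex-PI, the bound \eqref{claimed} is incorrect. Its proof adds the time to converge on $\R$ to the time to converge on $\T$ afterwards. This is legitimate for Howard's PI, which works on $\R$ at every iteration. Simplex-PI, however, can be made to solve the problem on $\T$ all over again between switches in $\R$.

\begin{theorem}[Proof in Section~\ref{pf:lower}]\label{lower}
Let $M,N,t,q$ be positive integers with $M\ge N\ge\max\{t,q\}$. There is an MDP satisfying Assumption~\ref{ass}, with
\[
n\le17N,\qquad m\le26M,\qquad\tau_t\le16t,\qquad\tau_r\le374q,
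\]
and an initial policy from which Simplex-PI makes at least $NM^2tq=\Omega(nm^2\tau_t\tau_r)$ iterations. This holds for all $\gamma$ close enough to $1$, however ties are broken.
\end{theorem}

For $N=t=q=1$ the number of iterations is $\Omega(m^2)$, whereas \eqref{claimed} is $O(m)$. Theorem~\ref{lower} also shows that the factor $m^2\tau_t\tau_r$ in Theorem~\ref{oldgen} is necessary. In particular, the linear dependence on $m$ in Theorem~\ref{det} does not extend to stochastic MDPs with bounded $\tau_t$ and $\tau_r$. The following result takes the place of \eqref{claimed}.

\begin{theorem}[Proof in Section~\ref{pf:part}]\label{simplexpart}
Under Assumption~\ref{ass}, Simplex-PI needs $\tilde O(n^2m^2\tau_t\tau_r)$ iterations for every $\gamma$. It needs $\tilde O(nm^2\tau_t\tau_r)$ iterations once $\gamma$ exceeds a threshold $\gamma_0<1$ that depends only on the transition probabilities.
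\end{theorem}

The second bound matches Theorem~\ref{lower} up to logarithms. We do not know whether it holds for every $\gamma$. Nor do we know whether the factor $n^3$ in Theorem~\ref{oldgen} can be lowered for every $\gamma$ without Assumption~\ref{ass}.

\bigskip

The rest of the paper contains the proofs. They share the following notation. The {\bf gap} of an action is $c(a)=-\alpha_{\pi_*}(a)\ge0$. At most $|A_i|-1$ actions of $A_i$ have a positive gap. The {\bf loss} of a policy is $u_\pi=v_*-v_\pi\ge0$. From the definitions and Lemma~\ref{basic},
\begin{align}
\alpha_\pi(a)+c(a)&=u_\pi(i)-\gamma p(a)u_\pi\qquad\text{for }a\in A_i,\label{adv}\\
u_\pi(i)&=\sum_jG_\pi(i,j)\,c(\pi(j))~\ge~G_\pi(i,i)\,c(\pi(i)).\label{loss}
\end{align}
So the loss can be written in terms of gaps, by \eqref{loss}, or in terms of advantages, by Lemma~\ref{basic}. The next identity lets us choose between the two separately in each state.

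\begin{lemma}\label{hybrid}
Let $\pi$ be a policy and $Y\subseteq X$. Let $\sigma$ agree with $\pi_*$ on $Y$ and with $\pi$ elsewhere. Then for every state $j$,
\[
u_\pi(j)=\sum_{i\in Y}G_\sigma(j,i)\,\alpha_\pi(\pi_*(i))+\sum_{i\notin Y}G_\sigma(j,i)\,c(\pi(i)).
\]
\end{lemma}
\begin{proof}
By \eqref{adv}, component $i$ of $(I-\gamma P_\sigma)u_\pi$ is $\alpha_\pi(\sigma(i))+c(\sigma(i))$. The second term vanishes on $Y$ and the first vanishes outside $Y$. Multiply by $G_\sigma$.
\end{proof}

\section{A bound for Howard's PI (Proof of Theorem~\ref{howard})}\label{pf:howard}

For $a\in A_i$, define the scaled gap $\hat c(a)=\Gmin_i\,c(a)$. Equation~\eqref{loss} gives
\begin{equation}\label{h1}
\hat c(\pi_k(i))\le u_k(i).
\end{equation}
By Lemma~\ref{basic}, Howard's PI satisfies $u_k-u_{k+1}=G_{k+1}\bar\alpha_k$. Since $\bar\alpha_k\ge0$,
\begin{equation}\label{h2}
\Gmin_i\,\bar\alpha_k(i)\le u_k(i)-u_{k+1}(i).
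\end{equation}
Moreover, for every policy $\sigma$ and every state $j$,
\begin{equation}\label{h3}
\sum_{i\in X'}\frac{G_\sigma(j,i)}{\Gmin_i}\le\Lambda,
\end{equation}
because the term of index $i$ is at most $G_\sigma(j,i)$ and also at most $\kappa_i$.

For each number $D$ of the form $2^z$ with $z\in\mathbb Z$, let
\[
I_D=\Big\{k:\frac D2<\|u_k\|_\infty\le D\Big\},\qquad
Y_D=\Big\{i:\text{ some }a\in A_i\text{ has }\frac D{4\Lambda}<\hat c(a)\le D\Big\}.
\]
The sets $I_D$ are intervals, and they partition the iterations.

Fix $k\in I_D$. By \eqref{h1}, all actions of $\pi_k$ have scaled gap at most $D$. Hence those used outside $Y_D$ have scaled gap at most $\frac D{4\Lambda}$. Apply Lemma~\ref{hybrid} with $Y=Y_D$, at a state $j$ where $u_k$ is largest:
\begin{align*}
\frac D2&<\sum_{i\in Y_D}G_\sigma(j,i)\,\bar\alpha_k(i)+\sum_{i\in X'\setminus Y_D}\frac{G_\sigma(j,i)}{\Gmin_i}\,\hat c(\pi_k(i))
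&&\{\text{gaps vanish outside }X'\}\\
&\le\sum_{i\in Y_D}\Gmax_i\,\bar\alpha_k(i)+\frac D4&&\{\text{Lemma~\ref{basic} and \eqref{h3}}\}\\
&\le\sum_{i\in Y_D}\kappa_i\,\big(u_k(i)-u_{k+1}(i)\big)+\frac D4.&&\{\text{Equation~\eqref{h2}}\}
\end{align*}
Now sum over $k\in I_D$. For each $i$, the differences $u_k(i)-u_{k+1}(i)$ telescope to at most $D$. Therefore
\[
|I_D|\le4\sum_{i\in Y_D}\kappa_i .
\]
An action $a\in A_i$ puts $i$ into $Y_D$ only if $\hat c(a)\le D<4\Lambda\hat c(a)$. This requires $c(a)>0$, and then it holds for at most $\lceil\log_2(4\Lambda)\rceil$ values of $D$. So $i$ belongs to at most $(|A_i|-1)\lceil\log_2(4\Lambda)\rceil$ of the sets $Y_D$. Summing over $D$ proves the theorem.\qed

\begin{remark}
The theorem extends to strategy iteration for turn-based stochastic games, the setting of \cite{hmz,akian}. There $v_k$ is the value of the maximizer's strategy $\pi_k$ against a best response. Define $\kappa_i$ over all pairs of strategies, and restrict $X'$ to the maximizer's states. Inequality \eqref{h1} holds because $v_k$ is at most the value of $\pi_k$ against the minimizer's optimal strategy. Inequality \eqref{h2} holds because, at a best response, all actions of the minimizer have non-negative advantage. In Lemma~\ref{hybrid}, let $\sigma$ keep the best response. The minimizer's gaps are non-positive, so the additional terms can be dropped.
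\end{remark}

\section{A bound for Simplex-PI (Proof of Theorem~\ref{simplex})}\label{pf:simplex}

We use the phases defined in Section~\ref{sec:det}. Consider a phase of level $\theta$ that starts from the policy $\pi$. Apply Lemma~\ref{hybrid} with $Y=\{i:c(\pi(i))>\theta\}$. No advantage with respect to $\pi$ exceeds $\theta$, so summing over $j$ gives
\begin{equation}\label{s1}
\one^Tu_\pi~\le~\sum_{i\in X'}x_\sigma(i)\min\{\theta,c(\pi(i))\}~\le~\xmin\sum_{i\in X'}\chi_i\min\{\theta,c(\pi(i))\}.
\end{equation}
By Lemma~\ref{basic}, an iteration $k$ of the phase lowers $\one^Tu_k$ by $x_{k+1}(i_k)\,\delta_k\ge\xmin\,\theta/2$. The length of the phase is thus at most
\begin{equation}\label{s2}
2\sum_{i\in X'}\chi_i\min\Big\{1,\frac{c(\pi(i))}\theta\Big\}.
\end{equation}

Next, every $i\in X'$ satisfies $c(\pi(i))\le\Lambda'\theta$. Indeed, \eqref{loss} and Lemma~\ref{basic} give $c(\pi(i))\le u_\pi(i)\le H\theta$, while \eqref{loss} and \eqref{s1} give
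\[
\xmin\,c(\pi(i))\le\one^Tu_\pi\le\xmin\,\theta\sum_{j\in X'}\chi_j .
\]

Add up \eqref{s2} over all phases, and collect the terms due to one action $a\in A_i$ of gap $c>0$. The levels $\theta\ge c$ give terms $c/\theta$ whose sum is at most $2$, since levels at least halve. The other levels that matter lie in $[c/\Lambda',c)$, and there are at most $\lceil\log_2\Lambda'\rceil$ of them. So $a$ contributes at most $2\chi_i\lceil\log_2(4\Lambda')\rceil$. Summing over the actions of positive gap proves the theorem.\qed

\section{A bound for Simplex-PI on deterministic MDPs (Proof of Theorem~\ref{det})}\label{pf:det}

The theorem follows at once from Lemmas~\ref{length} and~\ref{number}. We first record three elementary facts. The last two come from the identity $v_{k+1}(i)-v_k(i)=G_{k+1}(i,i_k)\,\delta_k$.
\begin{enumerate}
\item[(a)] If iteration $k$ creates no cycle, then every cycle of $\pi_{k+1}$ is a cycle of $\pi_k$, with the same actions and the same values.
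\item[(b)] Iteration $k$ raises the value of $i_k$ by at least $\delta_k$. If the trajectory of $\pi_k$ from $i$ first reaches $i_k$ after $s$ steps, the value of $i$ rises $\gamma^s$ times as much as that of $i_k$. If it never reaches $i_k$, the value of $i$ is unchanged.
\item[(c)] If iteration $k$ creates a cycle of length $\ell$, it raises $\one^Tv_k$ by at least $\delta_k\frac{1+\gamma+\dots+\gamma^{\ell-1}}{1-\gamma^\ell}=H\delta_k$.
\end{enumerate}
Fact (c) is the source of progress in the analysis of Post and Ye \cite{postye}.

\subsection{Part 1: New values spread quickly (Proof of Lemma~\ref{recover})}

Write $\delta=\delta_k$. For $k+1\le j\le l$, let
\[
\varphi_j=v_j-v_k,\qquad e_j=v_l-v_j,\qquad S_j=\{i:\varphi_j(i)>0\}.
\]
Here $\varphi_j\ge0$ is the gain so far, $e_j\ge0$ is the gain still to come, and the sets $S_j$ are non-decreasing. We have $\varphi_j\le u_k\le H\delta\one$ and $1-\gamma^s\le s/H$. Hence, for all states $i$ and integers $s\ge0$,
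\begin{equation}\label{d1}
\gamma^s\varphi_j(i)\ge\varphi_j(i)-s\delta .
\end{equation}
Let $i^+$ be the successor of $i$ under the last policy $\pi_l$. Then
\begin{equation}\label{d2}
\varphi_l(i)=\alpha_k(\pi_l(i))+\gamma\varphi_l(i^+)\le\delta+\varphi_l(i^+).
\end{equation}
Let $\lambda(i)$ be the number of steps that $\pi_l$ takes to reach a cycle from $i$. By (a), $\varphi_l=\varphi_j$ on the cycles of $\pi_l$, for all $k+1\le j\le l$.

We prove by induction on $j$ that
\begin{equation}\label{inv}
e_j(i)\le\big(\lambda(i)+|S_j|\big)\,\delta\qquad\text{for all }i\in S_j .
\end{equation}

\paragraph{Base case, $j=k+1$.} Let $i\in S_{k+1}$. By (b), $\varphi_{k+1}$ is largest at $i_k$, and $\varphi_{k+1}(i)=\gamma^s\varphi_{k+1}(i_k)$ for some $s<|S_{k+1}|$. So \eqref{d1} gives $\varphi_{k+1}(i)\ge\varphi_{k+1}(i_k)-|S_{k+1}|\,\delta$. Applying \eqref{d2} until a cycle is reached gives $\varphi_l(i)\le\lambda(i)\delta+\varphi_{k+1}(i_k)$. Subtracting yields \eqref{inv}.

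\paragraph{From $j$ to $j+1$.} States of $S_j$ still satisfy \eqref{inv}, because $e_{j+1}\le e_j$. Let $i\in S_{j+1}\setminus S_j$. By (b), the trajectory of $\pi_j$ from $i$ first reaches $i_j$ after some number $s$ of steps.

A state outside $S_j$ has not been switched since $\pi_k$, so its gain $\varphi_j$ is $\gamma$ times that of its successor under $\pi_j$. This successor is therefore outside $S_j$ too. Hence all $s+1$ states on the path from $i$ to $i_j$ lie in $S_{j+1}\setminus S_j$. With (b) and \eqref{d1}, we get
\begin{equation}\label{d3}
s<|S_{j+1}|-|S_j|,\qquad\varphi_{j+1}(i)=\gamma^s\varphi_{j+1}(i_j)\ge\delta_j-s\delta .
\end{equation}

Now follow $\pi_l$ from $i$ to a cycle, through the states $y_0=i,y_1,\dots,y_{\lambda(i)}$. There are two cases.
\begin{itemize}
\item {\bf Case 1:} none of these states is in $S_j$. Then $\varphi_l(y_{\lambda(i)})=\varphi_j(y_{\lambda(i)})=0$, and \eqref{d2} gives $e_{j+1}(i)\le\varphi_l(i)\le\lambda(i)\delta$.
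\item {\bf Case 2:} $y_h$ is the first of them in $S_j$, where $h\ge1$. Then
\begin{align*}
\varphi_l(i)&\le(h-1)\delta+\varphi_l(y_{h-1})&&\{\text{Equation~\eqref{d2}}\}\\
&=(h-1)\delta+e_j(y_{h-1})&&\{y_{h-1}\notin S_j\}\\
&=(h-1)\delta+\alpha_j(\pi_l(y_{h-1}))+\gamma e_j(y_h)&&\{\text{definition of }\alpha_j\}\\
&\le(h-1)\delta+\delta_j+\big(\lambda(i)-h+|S_j|\big)\delta .&&\{\delta_j\text{ is maximal; induction}\}
\end{align*}
When we subtract the lower bound \eqref{d3} on $\varphi_{j+1}(i)$, the possibly large term $\delta_j$ cancels:
\[
e_{j+1}(i)\le(\lambda(i)+|S_j|+s)\,\delta\le(\lambda(i)+|S_{j+1}|)\,\delta .
\]
\end{itemize}
This proves \eqref{inv}.

Discard the iterations $j$ with $i_j\notin S_j$. Each of them enlarges $S_j$, and $S_{k+1}$ is non-empty, so there are at most $n-1$. Every other iteration $j$ raises by at least $\delta_j$ the value of a state that is already in $S_j$. By \eqref{inv}, a state gains at most $2n\delta$ in total after it has entered these sets. The corresponding $\delta_j$ thus sum to at most $2n^2\delta$.\qed

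\subsection{Part 2: Phases are short (Proof of Lemma~\ref{length})}

At the start of a phase of level $\theta$, the total loss is at most $nH\theta$. By (c), the maximal advantages of the iterations of the phase that create a cycle sum to at most $n\theta$.

Cut the phase into blocks, opening a block at its first iteration and at each iteration that creates a cycle. The maximal advantages of the opening iterations sum to at most $(n+1)\theta$. All maximal advantages in the phase exceed $\theta/2$. So, by Lemma~\ref{recover}, the block opened at iteration $k$ has length at most
\[
1+(n-1)+\frac{2n^2\delta_k}{\theta/2}~\le~6n^2\,\frac{\delta_k}\theta .
\]
The phase therefore has at most $6n^2(n+1)\le12n^3$ iterations.\qed

\subsection{Part 3: Phases are few (Proof of Lemma~\ref{number})}

We show that each $\delta_k$ is within a polynomial factor of a small integer combination of $O(m)$ fixed numbers. Such combinations occupy few scales, by a variant of a lemma of Goemans that Radzik used to analyze Newton's method \cite{radzik}. We prove the variant we need.

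\begin{lemma}\label{goemans}
Let $y\in\mathbb R^d$, let $B\ge1$ be an integer, and let $Q=7dB$. There are no vectors $z_1,\dots,z_{3d}\in\mathbb Z^d$ with $\|z_j\|_\infty\le B$ and $z_j^Ty>0$ for all $j$, and with $z_{j+1}^Ty\le z_j^Ty/Q$ for all $j<3d$.
\end{lemma}
\begin{proof}
Suppose there are. Then $(Q-1)\sum_{j>i}z_j^Ty<z_i^Ty$ for every $i$. So the $Q^{3d}$ sums $\sum_j\beta_jz_j$ with $\beta_j\in\{0,\dots,Q-1\}$ have distinct inner products with $y$, and are distinct. But they are integer vectors with entries of absolute value at most $3dQB$. There are only $(6dQB+1)^d\le Q^{2d}$ such vectors.
\end{proof}

An action that is switched in has the largest reward among the actions with the same two endpoints, and the gap of an action depends only on its endpoints and its reward. Counting also the actions of $\pi_0$, the actions used in the run have at most $\min\{m,n^2+n\}$ distinct gaps. Let $y\in\mathbb R^d$ list the numbers $c$, $Hc$ and $c/H$ for each such gap $c$. Then $d\le\min\{3m,6n^2\}$.

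\begin{lemma}\label{approx}
For every iteration $k$, there is $z\in\mathbb Z^d$ with $\|z\|_\infty\le3n^3$ and $\frac{\delta_k}{4n^2}\le z^Ty\le2n^2\delta_k$.
\end{lemma}
\begin{proof}
We drop the subscript $k$ and set $g=\|u\|_\infty/H$. By Lemma~\ref{basic}, $g\le\delta$.

{\bf Case 1: $\delta<4ng$.} By \eqref{loss} and Lemma~\ref{basic}, $Hg\le\sum_jG(j,j)\,c(\pi(j))$, and no term of this sum exceeds $Hg$. So for some state $j$, the gap $c=c(\pi(j))$ satisfies
\[
Hg/n\le G(j,j)\,c\le Hg .
\]
If $j$ is not on a cycle, then $G(j,j)=1$ and $c/H\in[g/n,g]$. If $j$ is on a cycle of length $\ell$, then $G(j,j)=\frac1{1-\gamma^\ell}\in[H/n,H]$ and $c\in[g/n,ng]$. Either way, some coordinate of $y$ lies in $[g/n,ng]\subseteq[\frac\delta{4n^2},n\delta]$, and we take for $z$ a unit vector.

{\bf Case 2: $\delta\ge4ng$.} If $\pi$ leads from $i$ to $i'$, then \eqref{adv} gives
\begin{equation}\label{d4}
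u(i)-u(i')=c(\pi(i))-u(i')/H,\qquad\text{where }0\le u(i')/H\le g .
\end{equation}
Let $C$ be a cycle of $\pi$. Summing \eqref{d4} over $C$ shows that the mean of $u$ on $C$ is $\frac H{|C|}\sum_{j\in C}c(\pi(j))$. Also $u(i')\le u(i)+g$ at each step, so two values of $u$ on $C$ differ by at most $(|C|-1)g$.

For a state $i$, let $C_i$ be the cycle that it reaches and $W_i$ the set of states that it visits before reaching $C_i$. Put
\[
\tilde u(i)=\sum_{j\in W_i}c(\pi(j))+\frac1{|C_i|}\sum_{j\in C_i}Hc(\pi(j)).
\]
Summing \eqref{d4} over $W_i$, we obtain $|u(i)-\tilde u(i)|\le(|W_i|+|C_i|-1)g\le(n-1)g$.

Let $a$ be the action switched in, going from $i$ to $j$. By \eqref{adv}, $\delta=u(i)-u(j)-c(a)+u(j)/H$. Hence
\[
\big|\delta-\big(\tilde u(i)-\tilde u(j)-c(a)\big)\big|\le2ng\le\delta/2 .
\]
The number $|C_i||C_j|\big(\tilde u(i)-\tilde u(j)-c(a)\big)$ therefore lies in $[\delta/2,\,3n^2\delta/2]$. It is an integer combination of the coordinates of $y$, and the absolute values of its coefficients sum to at most $n^2(2n+1)\le3n^3$.
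\end{proof}

To conclude, take $B=3n^3$, so that $Q=7dB\le126n^5$. Let $b=\lceil10+9\log_2n\rceil$, so that $2^b\ge8n^4Q$. Suppose there are more than $3db$ phases. Apply Lemma~\ref{approx} to the first iteration of phases $b,2b,\dots,3db$. This gives vectors $z_1,\dots,z_{3d}$. If $\theta$ is the level of phase $jb$, then
\[
0<z_{j+1}^Ty\le\frac{2n^2\theta}{2^b}\le\frac\theta{4n^2Q}\le\frac{z_j^Ty}Q ,
\]
which contradicts Lemma~\ref{goemans}. So there are at most $3db\le9mb$ phases.\qed

\section{Bounds under Assumption~\ref{ass} (Proofs of Theorems~\ref{howardpart} and~\ref{simplexpart})}\label{pf:part}

Let $\pi$ be any policy. Discounting can only lower a count of visits, so
\begin{equation}\label{p1}
1\le G_\pi(i,i)\le x_\pi(i)\le n\tau_t\qquad\text{for }i\in\T .
\end{equation}
The Ces\`aro limit $\mu^\pi$ is a stationary distribution of $P_\pi$. Hence $H\mu^\pi(i)=\sum_j\mu^\pi(j)G_\pi(j,i)\le G_\pi(i,i)$, and
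\begin{equation}\label{p2}
H/\tau_r\le G_\pi(i,i)\le H\qquad\text{for }i\in\R .
\end{equation}

\paragraph{Howard's PI.} By \eqref{p1} and \eqref{p2}, $\kappa_i\le n\tau_t$ on $\T$ and $\kappa_i\le\tau_r$ on $\R$. Thus $\kappa_i\le\tau$ and $\Lambda\le n\tau$, and Theorem~\ref{howardpart} follows from Theorem~\ref{howard}.\qed

\paragraph{Simplex-PI.} No action leads from $\R$ to $\T$, since a successor of a recurrent state is recurrent. So values and advantages on $\R$ depend only on the actions chosen on $\R$. Consequently, the iterations that switch a state of $\R$ form a run of Simplex-PI on the MDP in which each state of $\T$ keeps a single action.

In that MDP $X'\subseteq\R$, and \eqref{p2} gives $H/\tau_r\le x_\pi(i)\le nH$ on $\R$. Hence $\chi_i\le n\tau_r$. Moreover, as $\gamma\to1$, the Abel mean $x_\pi(i)/(nH)$ tends to the Ces\`aro limit $\mu^\pi(i)\ge1/\tau_r$. There are finitely many policies, so $\chi_i\le2\tau_r$ once $\gamma$ exceeds some $\gamma_0<1$. By Theorem~\ref{simplex}, the number of switches in $\R$ is $\tilde O(mn\tau_r)$ in general, and $\tilde O(m\tau_r)$ for $\gamma>\gamma_0$.

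A stretch of consecutive switches in $\T$ is the beginning of a run of Simplex-PI on the MDP in which each state of $\R$ keeps only its current action. There $\chi_i\le n\tau_t$ by \eqref{p1}, so the stretch has length $\tilde O(mn\tau_t)$. Multiplying the two estimates proves Theorem~\ref{simplexpart}.\qed

\section{A lower bound for Simplex-PI (Proof of Theorem~\ref{lower})}\label{pf:lower}

The MDP has two recurrent classes, which we call clocks, and a transient part. The clocks overtake each other about $Mq$ times. Each time one clock takes the lead, the transient part is reset. Each time the other does, the transient part runs for at least $MNt$ iterations.

We describe the MDP by its costs, which are the opposites of the rewards. We compute limits as $\gamma\to1$. There are finitely many policies and actions, so all strict inequalities between limits are inherited by all $\gamma$ close enough to $1$.

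For $0\le j\le M+1$, let
\[
p_j=\frac12-\frac j{4(M+1)}\in\Big[\frac14,\frac12\Big],\qquad D_j=\big(100(M+1)\big)^{-j}.
\]
As in the usual slow examples for Newton's method, these numbers make a greedy choice advance by only one step at a time.

\begin{lemma}\label{newton}
Let $0\le j\le M-1$ and $D_j/8\le w\le D_j$. Among the indices $l$ with the parity of $j$, the quantity $p_l(w-D_l)$ has its unique maximum at $l=j+2$, and this maximum is positive.
\end{lemma}
\begin{proof}
The quantity is non-positive for $l\le j$ and positive for $l=j+2$. For $l>j+2$ it is at most $p_{j+2}w-\frac w{4(M+1)}$, and $\frac w{4(M+1)}\ge\frac{D_j}{32(M+1)}>p_{j+2}D_{j+2}$.
\end{proof}

\subsection{Part 1: The two clocks overtake each other often}

A clock has a root $z$, two hubs $h_0,h_1$, and $q$ followers.
\begin{itemize}
\item The root has one action, of cost $0$. It moves to each hub with probability $\frac14$ and to each follower with probability $\frac1{2q}$.
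\item A follower has two actions of cost $0$, which move to $h_0$ and to $h_1$ respectively.
\item For $0\le j\le M+1$, hub $h_{j\bmod2}$ has an action $b_j$ of cost $p_jD_j$. It moves to $z$ with probability $p_j$ and stays in place otherwise.
\end{itemize}
Initially the hubs use $b_0$ and $b_1$, and all followers point to $h_0$.

Every policy is irreducible on the clock. Let $g$ be its average cost and $f$ its bias, normalized by $f(z)=0$. By the expansion of the discounted value near $\gamma=1$ \cite[Section~8.2]{puterman}, the advantage of $a\in A_i$ tends to
\[
g+f(i)-\mathrm{cost}(a)-p(a)f .
\]
This limit is zero for the actions in use. A single switch lowers $g$ by its limiting advantage times the new stationary probability of the switched state.

For $0\le j\le M-1$, stage $j$ begins when one hub $h$ uses $b_j$, the other hub $h'$ uses $b_{j+1}$, and all followers point to $h$. As long as the hubs keep these actions,
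\[
f(h)=D_j-\frac g{p_j},\qquad f(h')=D_{j+1}-\frac g{p_{j+1}},\qquad
g=\frac{\beta D_j+(1-\beta)D_{j+1}}{\frac32+\frac\beta{p_j}+\frac{1-\beta}{p_{j+1}}},
\]
where $\beta\in[\frac14,\frac34]$ is the probability that an excursion from $z$ passes through $h$. The last denominator is the mean length of an excursion, and lies in $[\frac1{p_j},\frac{11}2]$. Hence
\[
\frac{D_j}{22}\le g\le\frac78p_jD_j,\qquad\frac{D_j}8\le f(h)\le D_j,\qquad f(h')<0 .
\]
The limiting advantages are then as follows.
\begin{itemize}
\item At $h$, action $b_l$ has advantage $g+p_l(f(h)-D_l)$. By Lemma~\ref{newton}, the unique best action is $b_{j+2}$. Its advantage lies strictly between $g$ and $g+p_jf(h)=p_jD_j\le D_j/2$.
\item At $h'$, action $b_l$ has advantage $g+p_l(f(h')-D_l)<g$.
\item Moving a follower from $h$ to $h'$ has advantage
\begin{equation}\label{foll}
f(h)-f(h')=D_j-D_{j+1}+g\Big(\frac1{p_{j+1}}-\frac1{p_j}\Big)\in\Big(\frac{D_j}2,\,2D_j\Big).
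\end{equation}
The opposite move has negative advantage.
\end{itemize}
So Simplex-PI moves the $q$ followers to $h'$ one by one, and then switches $h$ to $b_{j+2}$. This begins stage $j+1$.

The $M$ stages make $L=M(q+1)$ steps. The average costs along them satisfy $g_0>g_1>\dots>g_L>0$. The limiting maximal advantages also decrease strictly, $d_0>d_1>\dots>d_{L-1}>0$. Indeed, \eqref{foll} decreases when $g$ does, the switch of the hub has advantage in $(D_j/22,D_j/2)$, and $2D_{j+1}<D_j/22$. By symmetry, these numbers do not depend on the order in which the followers move.

Our MDP contains a clock $C$ with root $z$, and a copy $C'$ with root $z'$ whose costs are multiplied by a constant $\xi<1$. We choose $\xi$ so that $\xi d_k>d_{k+1}$ and $\xi g_k>g_{k+1}$ for $0\le k\le L-2$. Since $d_k>\xi d_k>d_{k+1}$, the first $2(L-1)$ switches made in the clocks alternate between $C$ and $C'$, starting with $C$.

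Let $\Gamma$ be the current average cost of $C$ minus that of $C'$. For $0\le k\le L-2$, the $(k+1)$-th switch in $C'$ changes $\Gamma$ from $g_{k+1}-\xi g_k<0$ to $(1-\xi)g_{k+1}>0$. We call these $L-1\ge Mq$ switches {\bf ticks}.

\subsection{Part 2: Each tick triggers a long run on the transient states}

All actions of the transient states cost $0$, and their initial actions are arbitrary. The transient states are the following.
\begin{itemize}
\item Two exits $e_0,e_1$. For $0\le j\le M+1$, exit $e_{j\bmod2}$ has an action $b'_j$ that stays in place with probability $1-\frac{p_j}{4t}$. Given that it leaves, it goes to $z$ with probability $D_j$ and to $z'$ otherwise.
\item Relays numbered $1,\dots,2t+1$. Fix numbers $\frac1{3t}\ge\nu_1>\dots>\nu_{2t+1}\ge\frac1{4t}$. Relay $s$ has one action for each exit, which moves there with probability $\nu_s$ and stays in place otherwise.
\item Two mixers $o,o'$, with one action each. Mixer $o$ moves to relays $1$ and $2t+1$ with probability $\frac1{2t}$ each, and to each other odd relay with probability $\frac1t$. Mixer $o'$ moves to each even relay with probability $\frac1t$.
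\item $N$ spectators, each with two actions, which move to $o$ and to $o'$ respectively.
\item $N$ feeders, each with one action, which moves to $z$ or $z'$ with equal probability.
\end{itemize}

Let $F(i)$ be the probability of ending in $C$ from state $i$ under the current policy. For a transient state $i$ and $a\in A_i$, call $F(i)-p(a)F$ the {\bf drop} of $a$. As $\gamma\to1$, the number $-v_\pi(i)/H$ tends to the average cost of $C'$ plus $\Gamma F(i)$. Hence $\alpha_\pi(a)/H$ tends to $\Gamma$ times the drop of $a$. Advantages in the clocks stay bounded. Therefore, whenever the product of $\Gamma$ and the drop is positive for some transient action, Simplex-PI picks a transient action that maximizes this product.

\paragraph{Before a tick.} Here $\Gamma<0$ and the algorithm is about to switch in a clock, so no action has a negative drop. At an exit that uses $b'_j$, we have $F=D_j$, and the drop of $b'_l$ is $\frac{p_l}{4t}(D_j-D_l)$. Thus the exits use $b'_0$ and $b'_1$. Redirecting relay $s$ from an exit $e$ to the other exit $e'$ has drop $\nu_s(F(e)-F(e'))$. Thus all relays point to $e_0$.

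\paragraph{After a tick.} Now $\Gamma>0$, so the algorithm picks a largest drop for as long as some drop is positive. For $0\le j\le M-1$, round $j$ begins when one exit $e$ uses $b'_j$, the other exit $e'$ uses $b'_{j+1}$, and all relays point to $e$. Round $0$ begins right after the tick.

In round $j$, put $\Delta=D_j-D_{j+1}>D_j/2$. Drops at the exits are at most $\frac{D_j}{8t}<\frac\Delta{4t}$. Redirecting relay $s$ to $e'$ has drop $\nu_s\Delta\in[\frac\Delta{4t},\frac\Delta{3t}]$. So the relays are redirected in the order $1,2,\dots,2t+1$, before any exit is switched.

When exactly $s$ relays have been redirected, with $1\le s\le2t$, the weights of the mixers give
\[
F(o)-F(o')=(-1)^s\frac\Delta{2t}.
\]
A spectator that points to the mixer with the larger $F$ then has an action of drop $\frac\Delta{2t}>\frac\Delta{3t}$. So all spectators point to the mixer with the smaller $F$ before relay $s+1$ is redirected. That mixer changes with every $s$. Hence all $N$ spectators are switched for each $s=2,\dots,2t$, which takes $N(2t-1)\ge Nt$ iterations.

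Once all relays point to $e'$, we have $F(o)=F(o')$, and only the exits have actions of positive drop. By Lemma~\ref{newton} with $w=D_j$, the unique best action at $e$ is $b'_{j+2}$, and its drop is at least $\frac{D_j}{32t}$. Drops at $e'$ are at most $\frac{D_{j+1}}{8t}<\frac{D_j}{32t}$. So $e$ switches to $b'_{j+2}$, and round $j+1$ begins.

Each of the at least $Mq$ ticks is thus followed by $M$ rounds of at least $Nt$ iterations. This makes at least $NM^2tq$ iterations in total.

\paragraph{The parameters.} Under every policy, the states of the clocks are recurrent and all others are transient, so Assumption~\ref{ass} holds. Counting gives
\[
n=2(N+q+t)+11\le17N,\qquad m=3M+3N+4q+4t+12\le26M .
\]
A transient state is never revisited after it has been left, and it is left with probability at least $\frac1{16t}$ at each step. Hence $\tau_t\le16t$.

Because of the feeders, each clock is reached from the uniform distribution with probability at least $\frac N{2n}\ge\frac1{34}$. An excursion from the root has mean length at most $\frac{11}2$, and visits each state of the clock at least $\frac1{2q}$ times on average. So the stationary probabilities in a clock are at least $\frac1{11q}$, and $\tau_r\le374q$.\qed

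\end{document}
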